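# Nearest-Neighbor Auditing with Guaranteed Power against Efficient Categorical Generators, from One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic tables are commonly screened for privacy by the distance from each synthetic row to the closest training record (DCR). Nearest-neighbor distances yield sound one-run lower bounds on the privacy parameter $\epsilon$, but a generator can pass such an audit by disguising what it memorized. We show that the auditor can prevent this through the choice of audit examples. Assuming one-way functions, for every $\eta>0$ we construct audit examples with $d$ categorical columns, over an alphabet depending only on $\eta$, on which every polynomial-size generator satisfies
$$\mathrm{DCR}\le \mathrm{Err}+\eta$$
with overwhelming probability. Here DCR uses normalized Hamming distance, and Err is the largest total variation error of a two-column marginal. The bound holds for any polynomial number of training rows, is tight up to $O(\eta)$ at every error level, and fails for computationally unbounded generators. Whenever $\mathrm{Err}\le1-2\eta$, plain nearest-neighbor search therefore certifies $\epsilon\ge d^{\Omega(1)}$ in one run. Our main tool is a two-query probabilistically checkable proof in which the distance to the nearest canonical proof exceeds the rejection probability by an arbitrarily small constant. All results are asymptotic.

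## 1. Introduction

A useful generator should reproduce the statistics of a table without reproducing its rows. Chourasia et al. (2025) audit the second requirement by treating synthetic rows as attempted reconstructions of random audit examples. Small nearest-neighbor distances then certify a large differential privacy (DP) parameter. Large distances certify nothing, since the generator may have learned the distribution, learned nothing, or copied the data in altered form.

We ask for the missing guarantee of *power*. Can the audit examples be chosen so that every accurate generator must output rows close to them? We answer yes for efficient generators of categorical tables, assuming one-way functions, and we determine how close the rows must be.

**Audit idea.** Each audit example is an encoding of a signed random message. The encoding comes with checks on pairs of columns that every audit example passes. It is designed so that a row passing a fraction $\varphi$ of the checks shares almost a fraction $\varphi$ of its cells with a *single* valid encoding. A generator with accurate two-column marginals passes many checks. An efficient generator cannot forge signatures, so the encodings it approaches must be training rows.

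**Procedure.** The auditor draws $m$ such examples, trains the generator once, requests $n$ rows, and computes their DCR. Scoring uses no decoder, shadow model or knowledge of the generator. The generator may know the entire design apart from the signing key.

**Comparison with existing work.** The uniform audit examples of Chourasia et al. (2025) admit no such guarantee when $m$ is large, because fresh uniform rows match their marginals without reading the data.

The closest result is that of Ullman & Vadhan (2020). Building on Dwork et al. (2009), they combine signatures with probabilistically checkable proofs (PCPs) to rule out efficient private synthetic data with small constant error on two-way marginals. Ghazi et al. (2026) prove related hardness for coresets. We adopt this combination. Those arguments recover a record by *decoding* the output, which suffices to refute DP but gives no bound on DCR. Our contribution is the geometric conclusion, with the optimal constant and for errors arbitrarily close to the trivial value 1.

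**Relevance.** On our audit examples, efficient post-processing cannot hide copying. A filter or perturbation that raises DCR to $r$ forces marginal error at least $r-\eta$. The theorem concerns this designed distribution, and it does not make a large DCR on other data evidence of privacy.

**Related work.** Steinke et al. (2023) proved the validity of one-run auditing. Mahloujifar et al. (2025) treat $f$-DP and reconstruction games, Keinan et al. (2025) study the limits of guessing-based audits, and Amin et al. (2026) audit disclosures in synthetic data. Ganev & De Cristofaro (2025) show that releases passing similarity tests can leak records.

PCPs that reject in proportion to the distance from a canonical proof are studied by Goldreich & Sudan (2006), Dinur et al. (2019) and Paradise (2020). Their proportionality constant is small, so they say nothing about a row that fails most checks. The two-query PCPs of Moshkovitz & Raz (2010) and Dinur & Harsha (2013) handle such rows, but their guarantees concern decoded symbols. We need agreement with the proof itself. We obtain it by applying Dinur–Harsha composition to canonical components and tracking the agreement.

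Our contributions are:

1. The inequality $\mathrm{DCR}\le\mathrm{Err}+\eta$ for all efficient generators on explicit categorical audit examples, assuming one-way functions.
2. A one-run audit that is unconditionally valid and, under the same assumption, detects every efficient generator with $\mathrm{Err}\le1-2\eta$ on these examples.
3. An unconditional two-query canonical PCP, of polynomial length and constant alphabet, whose rejection probability bounds distance with constant one.
4. Examples showing that the inequality is tight and needs the efficiency restriction.

## 2. Background

A row is an element of $[q]^d$. Let $\Delta(s,x)$ be the fraction of columns in which rows $s$ and $x$ differ, and put $\mathrm{agr}=1-\Delta$. After one-hot encoding, their squared Euclidean distance is $2d\,\Delta(s,x)$, so Hamming and Euclidean nearest neighbors coincide.

For a training table $\mathbf X=(X_1,\dots,X_m)$ and a synthetic table $\mathbf S=(S_1,\dots,S_n)$, define
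$$\mathrm{DCR}(\mathbf S,\mathbf X)=\frac1n\sum_{j=1}^n\min_{i\in[m]}\Delta(S_j,X_i),\qquad \mathrm{Err}(\mathbf S,\mathbf X)=\max_{a\ne b}\mathrm{TV}(\mathbf S_{ab},\mathbf X_{ab}),$$
where $\mathbf X_{ab}$ is the empirical distribution of columns $a$ and $b$.

**Definition 2.1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathbf X)\in E]\le e^\epsilon\Pr[\mathcal A(\mathbf X')\in E]+\delta$ for all events $E$ and all tables $\mathbf X,\mathbf X'$ differing in one row.

Asymptotics are in a security parameter $\lambda$, and *negligible* means $\lambda^{-\omega(1)}$. An *efficient generator* is a family of randomized circuits of size polynomial in $\lambda$, covering both training and sampling. It may contain pretrained weights or other fixed data.

We assume one-way functions secure against polynomial-size circuits. These imply *strongly unforgeable signatures* (Rompel, 1990; Goldreich, 2004, §6.5.2). In such a scheme honest signatures always verify. An efficient adversary with the public key and a signing oracle has negligible probability of producing a valid message–signature pair that the oracle did not return.

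## 3. Auditing Process

Fix $\eta\in(0,1/3)$. For a public key $pk$, let $W$ be the set of valid pairs $w=(\text{message},\text{signature})$ with messages in $\{0,1\}^\lambda$. Let $w\mapsto c_w\in[q]^d$ be the encoding of Theorem 3.3 below, applied to the verification circuit with $\gamma=\eta^2/2$. Then $q$ depends only on $\eta$, and $\lambda\le d\le\lambda^{O_\eta(1)}$. An *audit example* is $c_w$ for a uniformly random message and an honestly generated signature.

> **Algorithm 1** DP auditor using distance to closest record
>
> **Require:** generator $\mathcal A$, sizes $m,n$, parameters $\eta,\lambda,\delta$, significance level $\beta>m\delta$.
>
> 1. Generate signature keys $(pk,sk)$.
> 2. Draw independent audit examples $\mathbf X=(X_1,\dots,X_m)$.
> 3. Generate $\mathbf S=(S_1,\dots,S_n)\leftarrow\mathcal A(pk,\mathbf X)$.
> 4. If $\mathrm{DCR}(\mathbf S,\mathbf X)>1-\eta$, **return** $\epsilon_{\rm lower}=0$.
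> 5. Otherwise **return** $\epsilon_{\rm lower}=\max\{0,\epsilon^*\}$, where $\epsilon^*=\lambda\ln2-\ln\dfrac{2mn}{\eta(\beta-m\delta)}$.

**Theorem 3.1 (Main Result).** *Assume one-way functions exist. The audit examples can be sampled in polynomial time and satisfy the following.*

*(a) For all polynomially bounded $m,n$ and every efficient generator $\mathcal A$, except with negligible probability,*
$$\mathrm{DCR}(\mathbf S,\mathbf X)\le\mathrm{Err}(\mathbf S,\mathbf X)+\eta.$$

*(b) For every key pair and every fixed $s\in[q]^d$, a fresh audit example $X$ satisfies*
$$\Pr[\Delta(s,X)\le1-\eta]\le\frac2\eta\,2^{-\lambda}.$$

The distribution is chosen before $m$, so the table may have $d^{100}$ rows. By (b), the DCR to an independent holdout table of polynomial size exceeds $1-\eta$, except with negligible probability. The gap between holdout and training DCR is then at least $1-\mathrm{Err}-2\eta$.

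**Corollary 3.2 (Validity and power).** *Algorithm 1 has the following properties.*

1. *If $\mathcal A(pk,\cdot)$ is $(\epsilon,\delta)$-DP for every $pk$, then $\Pr[\epsilon_{\rm lower}>\epsilon]\le\beta$. This needs no computational assumption.*
2. *Assume one-way functions exist, $\mathcal A$ is efficient, $\beta$ is fixed and $\delta\le\beta/(2m)$. Except with negligible probability, $\mathrm{Err}(\mathbf S,\mathbf X)\le1-2\eta$ implies*
$$\epsilon_{\rm lower}=\lambda\ln2-O(\log\lambda)\ge d^{\Omega(1)}.$$

Both statements rest on the following unconditional theorem. A *check* consists of two distinct columns and a set of allowed pairs of values. Given a list of checks, let $\mathrm{rej}(s)$ be the fraction that row $s$ fails.

**Theorem 3.3 (Encoding).** *For every $\gamma\in(0,1)$ there is $q$ with the following property. Given a Boolean circuit of size $N$ with a nonempty set $W$ of accepted inputs, one can construct in time $N^{O_\gamma(1)}$ a list of checks and a polynomial-time encoding $w\mapsto c_w\in[q]^d$. The length $d\ge N$ depends only on $N$ and $\gamma$, and:*

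1. *$\mathrm{rej}(c_w)=0$ for all $w\in W$.*
2. *$\mathrm{agr}(c_w,c_{w'})\le\gamma$ for distinct $w,w'\in W$.*
3. *Every $s\in[q]^d$ satisfies $\min_{w\in W}\Delta(s,c_w)\le\mathrm{rej}(s)+\gamma$.*
4. *Given $s$, a randomized polynomial-time algorithm outputs a subset of $W$ that, with probability at least $1/2$, contains every $w$ with $\mathrm{agr}(s,c_w)\ge\gamma$.*

Property 3 must exclude two strategies. One is to replace the auxiliary part of a proof by a different valid one. We prevent this by making every auxiliary symbol a function of $w$. The other is to splice many valid rows together, passing most checks while staying far from each row. We prevent this with columns that each predict a representative sample of cells and must commit to one witness. Appendix B gives the construction, and Appendix A contains the other proofs.

## 4. Examples

We examine the limits of Theorem 3.1 on explicit generators.

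**Copying with noise.** The constant one cannot be improved by a different choice of audit examples, up to terms that vanish for large alphabets.

**Proposition 4.1.** *Let $\mathbf X$ be any table of $m$ rows in $[q]^d$, and let $\rho\in[0,1]$ be rational. Let a fraction $\rho$ of $\mathbf S$ consist of uniformly random rows, and let the rest consist of whole copies of $\mathbf X$. Then*
$$\mathrm{Err}\le\rho,\qquad \mathbb E\,\mathrm{DCR}\ge\rho\Big(1-\frac1q-\sqrt{\frac{\ln m}{2d}}\Big).$$
*On our audit examples, with $m,n$ polynomially bounded, $\mathrm{DCR}\ge\rho(1-\eta)$ except with negligible probability.*

**An unbounded generator.** For large $m$, the need to copy is computational.

**Proposition 4.2.** *Let $n=\lceil q^4\eta^{-2}\ln(2d^2q^2)\rceil$, and let $m\ge8nd\ln q/\eta$ be polynomially bounded. There is a $(1,0)$-DP generator that, on our audit examples, has $\mathrm{Err}\le\eta$ and $\mathrm{DCR}>1-\eta$ except with negligible probability.*

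**Subsampling.** The proof of Proposition 4.2 shows that $O_\eta(\log d)$ training rows suffice for small error. A generator that releases only these leaves most audit examples far from its output. This is why we average over synthetic rows, whereas Chourasia et al. (2025) sum over audit examples.

## 5. Conclusion and Future Work

Assuming one-way functions, an auditor can choose categorical data on which an efficient generator's pairwise fidelity is matched by an equal amount of literal copying, up to an arbitrarily small constant. Nearest-neighbor auditing then has guaranteed power as well as validity.

**Future work.** The alphabet size and the exponent of $d$ are far too large for practice. We also do not determine the corresponding tradeoff for binary or numerical columns. Finally, our error is a maximum over column pairs. The proof needs only its average over the checked pairs, but does not apply to the average over all pairs, which efficient private generators can make small on Boolean data (Boedihardjo et al., 2021).

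## References

Amin, K., Das, R., Epasto, A., Javanmard, A., Kraft, D., Ribero, M., and Vassilvitskii, S. Phantoms and disclosures: A statistical framework for auditing privacy in synthetic data. arXiv:2606.16952, 2026.

Amireddy, P., Behera, A. R., Srinivasan, S., Sudan, M., and Willumsgaard, S. V. Ideals, Gröbner bases, and PCPs. Preprint, 2025.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

Arora, S. and Sudan, M. Improved low-degree testing and its applications. *Combinatorica*, 2003.

Babai, L., Fortnow, L., Levin, L., and Szegedy, M. Checking computations in polylogarithmic time. *STOC*, 1991.

Balle, B., Cherubin, G., and Hayes, J. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.

Blum, A., Ligett, K., and Roth, A. A learning theory approach to noninteractive database privacy. *J. ACM*, 2013.

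Boedihardjo, M., Strohmer, T., and Vershynin, R. Covariance's loss is privacy's gain. arXiv:2107.05824, 2021.

Chourasia, R., Zhao, Z., and Javaid, U. One-run privacy auditing for structured generative and foundation models. *ICML Workshop on Foundation Models for Structured Data*, 2025.

Dinur, I., Goldreich, O., and Gur, T. Every set in P is strongly testable under a suitable encoding. *ITCS*, 2019.

Dinur, I. and Harsha, P. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM J. Comput.*, 2013.

Dwork, C., Naor, M., Reingold, O., Rothblum, G., and Vadhan, S. On the complexity of differentially private data release. *STOC*, 2009.

Ganev, G. and De Cristofaro, E. The inadequacy of similarity-based privacy metrics. *IEEE S&P*, 2025.

Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., and Manurangsi, P. Computational hardness of private coreset. arXiv:2602.17488, 2026.

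Goldreich, O. *Foundations of Cryptography, Volume II*. Cambridge University Press, 2004.

Goldreich, O. and Sudan, M. Locally testable codes and PCPs of almost-linear length. *J. ACM*, 2006.

Harsha, P., Kumar, M., Saptharishi, R., and Sudan, M. An improved line-point low-degree test. *FOCS*, 2024.

Keinan, A., Shenfeld, M., and Ligett, K. How well can differential privacy be audited in one run? arXiv:2503.07199, 2025.

Mahloujifar, S., Melis, L., and Chaudhuri, K. Auditing $f$-differential privacy in one run. *ICML*, 2025.

Moshkovitz, D. and Raz, R. Two-query PCP with subconstant error. *J. ACM*, 2010.

Paradise, O. Smooth and strong PCPs. *ITCS*, 2020.

Rompel, J. One-way functions are necessary and sufficient for secure signatures. *STOC*, 1990.

Steinke, T., Nasr, M., and Jagielski, M. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

Sudan, M., Trevisan, L., and Vadhan, S. Pseudorandom generators without the XOR lemma. *J. Comput. Syst. Sci.*, 2001.

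Ullman, J. and Vadhan, S. PCPs and the hardness of generating synthetic data. *J. Cryptology*, 2020.

## A. Deferred Proofs

We use a standard consequence of Hoeffding's lemma. If each of $Z_1,\dots,Z_M$ is an average of $B$ independent variables in $[0,1]$, then
$$\mathbb E\max_i Z_i\le\max_i\mathbb EZ_i+\sqrt{\ln M/(2B)}.\tag{1}$$

**Lemma A.1 (Johnson bound).** *If distinct codewords have agreement at most $\alpha^2/2$, then any word has agreement at least $\alpha$ with at most $2/\alpha$ codewords.*

*Proof.* Take $L$ such codewords, and let $Z$ count those that agree with the word at a random position. Then $\mu=\mathbb EZ\ge L\alpha$ and
$$\mu^2\le\mathbb EZ^2\le\mu+L^2\alpha^2/2\le\mu+\mu^2/2.$$
Hence $L\alpha\le\mu\le2$. □

*Proof of Theorem 3.1.* Signing and encoding take polynomial time. For (b), property 2 and Lemma A.1 show that at most $2/\eta$ witnesses have $\mathrm{agr}(s,c_w)\ge\eta$. Each is drawn with probability at most $2^{-\lambda}$, since its message is uniform.

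For (a), let $E$ be the event that some $S_j$ has agreement at least $\gamma$ with $c_w$ for a witness $w\in W$ not used in $\mathbf X$. Consider a forger that obtains signatures on $m$ random messages, encodes them and runs $\mathcal A$. It applies property 4 to every synthetic row and outputs any listed pair it did not receive. This forger is efficient and succeeds with probability at least $\Pr[E]/2$. Thus $\Pr[E]$ is negligible.

Suppose $E$ does not occur, and let $s$ be a synthetic row. If its nearest codeword has agreement at least $\gamma$, that codeword is a training row. Otherwise every codeword is at distance greater than $1-\gamma$. In both cases property 3 gives
$$\min_i\Delta(s,X_i)\le\min_{w\in W}\Delta(s,c_w)+\gamma\le\mathrm{rej}(s)+2\gamma.$$
No training row fails any check, so each check is failed by at most a fraction $\mathrm{Err}$ of the synthetic rows. Averaging over $s$ proves (a), since $2\gamma\le\eta$. □

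*Proof of Corollary 3.2.* Validity follows from the usual reconstruction argument (cf. Balle et al., 2022). Fix the keys, and let $\mathbf X^{(i)}$ be $\mathbf X$ with row $i$ redrawn. The output on $\mathbf X^{(i)}$ is independent of $X_i$. By Theorem 3.1(b), whose proof does not use unforgeability, this output has a row within distance $1-\eta$ of $X_i$ with probability at most $(2n/\eta)2^{-\lambda}$.

Apply DP conditionally on $(\mathbf X,\mathbf X^{(i)})$, and sum over $i$:
$$\Pr\Big[\min_{i,j}\Delta(S_j,X_i)\le1-\eta\Big]\le\frac{2mn}{\eta}\,e^\epsilon2^{-\lambda}+m\delta.\tag{2}$$
If $\epsilon<\epsilon^*$, the right side is at most $\beta$, and a positive answer requires the event on the left. If $\epsilon\ge\epsilon^*$, the answer never exceeds $\epsilon$.

For power, Theorem 3.1(a) and $\mathrm{Err}\le1-2\eta$ give $\mathrm{DCR}\le1-\eta$. The stated value follows because $m,n,d$ are polynomial in $\lambda$. □

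*Proof of Proposition 4.1.* Every marginal of $\mathbf S$ is a mixture giving weight $1-\rho$ to that of $\mathbf X$, so $\mathrm{Err}\le\rho$. The agreement of a uniform row with a fixed row is an average of $d$ independent Bernoulli$(1/q)$ variables, so (1) gives the bound on $\mathbb E\,\mathrm{DCR}$. The last claim follows from Theorem 3.1(b) and a union bound. □

*Proof of Proposition 4.2.* We follow Blum et al. (2013). Sample $n$ rows of $\mathbf X$ with replacement. By Hoeffding's inequality, with positive probability all of the at most $d^2q^2$ two-column frequencies are preserved within $\eta/q^2$. Hence some table of $n$ rows has error at most $\eta/2$.

Replacing one training row changes Err by at most $1/m$. Choosing $\mathbf S$ with probability proportional to $e^{-m\,\mathrm{Err}(\mathbf S,\mathbf X)/2}$ is therefore $(1,0)$-DP. Its error exceeds $\eta$ with probability at most $q^{nd}e^{-m\eta/4}\le q^{-nd}$. The claim about DCR follows from (2). □

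## B. Construction of the Encoding in Theorem 3.3

Throughout, "degree" means total degree unless a variable is named. We may pad the circuit so that $N$ is large in terms of $\gamma$.

### B.1. Cited results

**Fact B.1** (Arora & Sudan, 2003; see also Harsha et al., 2024). *For every $\alpha>0$ there are $\alpha'>0$ and $C$ such that the following holds for all $k,D\ge1$ and $|\mathbb F|\ge(2D)^C$. Let $y:\mathbb F^k\to\mathbb F$. Suppose the best agreement of $y$ with a polynomial of degree at most $D$ on a uniformly random line has expectation at least $\alpha$. Then some polynomial of degree at most $D$ has agreement at least $\alpha'$ with $y$ on $\mathbb F^k$.*

**Fact B.2** (Sudan et al., 2001). *For every $\alpha>0$ there is $C$ such that, if $|\mathbb F|\ge CD$, the polynomials of degree at most $D$ having agreement at least $\alpha$ with a given $y:\mathbb F^k\to\mathbb F$ can be listed in randomized time polynomial in $|\mathbb F|^k$.*

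Repetition makes the failure probability in Fact B.2 exponentially small.

### B.2. Canonical polynomials

Over any field, a circuit yields a system of linearly many equations
$$\sum_{i,j}A(e,i,j)\,u_iu_j=0\quad\text{for all }e,\qquad u_0=1,$$
whose solutions correspond bijectively to its accepted inputs. Use one unknown per wire. Impose $u_i^2=u_0u_i$ for inputs, $u_0u_c=u_0^2-u_au_b$ for NAND gates, and $u_0u_{\rm out}=u_0^2$. Further unknowns can be set equal to linear combinations of wires, or to zero for padding. After changing $N$ by a constant factor, there are at most $N$ unknowns and $N$ equations.

Call a set $\mathcal P$ of polynomials of degree at most $D$ on $\mathbb F^k$ *checkable with $Q$ queries* if it has the following test. A uniformly random seed of $O(k)$ field elements determines $Q$ points and a predicate on the values at those points. Members of $\mathcal P$ always pass. Every other polynomial of degree at most $D$ passes with probability at most $3D/|\mathbb F|$.

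By the Schwartz–Zippel lemma, it suffices to characterize $\mathcal P$ by polynomial identities of degree at most $3D$ that can be evaluated with $Q$ queries in total.

The first construction is the sum-check proof of Babai et al. (1991), with every polynomial determined by the witness.

**Lemma B.3.** *Let $h=\lceil\log_2N\rceil$, $t=\lceil\log N/\log h\rceil$, $D=5th$ and $|\mathbb F|>3D$. The solutions of a system with at most $N$ unknowns and equations map bijectively onto a set of polynomials of degree at most $D$ in $k=3t+1$ variables that is checkable with $Q=O(th)$ queries. For each seed, the predicate consists of $O(t)$ quadratic equations.*

*Proof.* Fix $H\subset\mathbb F$ of size $h$, and index unknowns and equations by $H^t$. Let $U$ and $\hat A$ be the extensions of $u$ and $A$ with degree less than $h$ in each variable. For $e\in\mathbb F^t$ and $z=(z',z'')\in\mathbb F^{2t}$, put
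$$G_{2t+1}=U(z'),\qquad G_{2t}=\hat A(e,z)U(z')U(z''),\qquad G_{j-1}=\sum_{a\in H}G_j\big|_{z_j=a}\quad(1\le j\le2t).\tag{3}$$
The polynomial $G_0$ depends only on $e$ and has degree less than $h$ in each variable. Its values on $H^t$ are the left sides of the equations. So the equations hold exactly when $G_0=0$.

Choose distinct $\iota_0,\dots,\iota_{2t+1}\in\mathbb F$, with Lagrange basis polynomials $\chi_j$, and encode $u$ by
$$f(\iota,e,z)=\sum_j\chi_j(\iota)G_j(e,z).\tag{4}$$
Its degree is at most $2t+1+5t(h-1)\le D$.

For an arbitrary $f$ of degree at most $D$, define $G_j=f(\iota_j,\cdot,\cdot)$ and $U(z')=G_{2t+1}(0,z',0)$. Test (3), (4), $G_0=0$ and $u_0=1$. Also test, for each variable of $U$, that $U$ equals its Lagrange interpolation over $H$ in that variable.

The interpolation identities force $U$ to be the extension of $u=U|_{H^t}$. The others then force $u$ to be a solution and $f$ to be its encoding. All identities have degree at most $3D$, and evaluating them at one random point takes $O(th)$ queries. □

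The second construction is a tensor version of the Hadamard proof of Arora et al. (1998). The use of a constant-query proof of subexponential length, so that one composition suffices, appears in Amireddy et al. (2025).

**Lemma B.4.** *Fix $t\ge1$ and a field $\mathbb K$ with $|\mathbb K|>9t$. The solutions of a system with at most $b^t$ unknowns and equations map bijectively onto a set of polynomials of degree at most $3t$ in at most $4tb^2$ variables that is checkable with $O(t)$ queries.*

*Proof.* Index unknowns and equations by $[b]^t$. Let $U(z_1,\dots,z_t)$ and $\tilde A(e_1,\dots,e_t,a_1,\dots,a_{2t})$ be the multilinear forms on vectors in $\mathbb K^b$ with coefficient arrays $u$ and $A$. Since $\mathbb K^{b\times b}=\mathbb K^b\otimes\mathbb K^b$, there is a unique form $B$, linear in each of $t$ vectors and $2t$ matrices, such that
$$B(e,a_1z_1^{\top},\dots,a_{2t}z_{2t}^{\top})=\tilde A(e,a)\,U(z_1,\dots,z_t)\,U(z_{t+1},\dots,z_{2t}).\tag{5}$$
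Substituting identity matrices contracts $A$ with $u\otimes u$. The coefficients of $B(e,I,\dots,I)$ are therefore the left sides of the equations. Encode $u$ by
$$g(z,e,Y)=U(z_1,\dots,z_t)+B(e,Y_1,\dots,Y_{2t}).$$

For an arbitrary $g$ of degree at most $3t$, define $U=g(\cdot,0,0)$ and $B=g(0,\cdot,\cdot)$. Test $g=U+B$, identity (5), $B(e,I,\dots,I)=0$ and $u_0=1$. For each vector or matrix argument of $\Phi\in\{U,B\}$, also test
$$\Phi(\dots,v+\theta v',\dots)=\Phi(\dots,v,\dots)+\theta\,\Phi(\dots,v',\dots).$$
As a polynomial identity in all variables, including $\theta$, this forces $\Phi$ to be homogeneous of degree one in that argument. The identities thus characterize the encodings of solutions. They have degree at most $9t$ and need $O(t)$ queries. □

In both constructions, each unknown $u_i$ is the value of the encoding at a fixed point. Encodings and tests are computable in time polynomial in the size of the system and the number of points in the domain.

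### B.3. Surfaces

Let $\mathcal P$ be checkable with $Q$ queries, and fix distinct $\tau_0,\dots,\tau_Q\in\mathbb F$. Given a seed and an *anchor* $x_0\in\mathbb F^k$, let $\Gamma$ be the curve of degree at most $Q$ that passes through $x_0$ at $\tau_0$ and through the $i$-th query point at $\tau_i$. A random *surface* is the map
$$M(\tau,\theta,\theta')=\Gamma(\tau)+\theta a+\theta'a',$$
where the seed and $a,a'\in\mathbb F^k$ are uniform and independent. Put $\Omega=\mathbb F\times(\mathbb F\setminus\{0\})\times\mathbb F$. For each $\omega\in\Omega$, the point $M(\omega)$ is uniform, even given the seed and the anchor.

A *label* of the surface is a polynomial $p(\tau,\theta,\theta')$ of degree at most $DQ$, and of degree at most $D$ in $\theta'$, whose values $p(\tau_i,0,0)$ for $1\le i\le Q$ pass the test. Its *claim* is $p(\tau_0,0,0)$. For $f\in\mathcal P$, the polynomial $f\circ M$ is a label with claim $f(x_0)$.

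**Lemma B.5.** *For every $\alpha>0$ there are $L$ and $C\ge2$ such that the following holds when $|\mathbb F|\ge(2DQ)^C$. For every $y:\mathbb F^k\to\mathbb F$ there is $\Lambda\subseteq\mathcal P$ with $|\Lambda|\le L$ such that, for every anchor,*
$$\mathbb E_M\max_{p}\ \Pr_{\omega\in\Omega}\big[p(\omega)=y(M(\omega))\big]\le\alpha.$$
*The maximum is over labels outside $\{f\circ M:f\in\Lambda\}$, and is zero if there are none.*

*Proof.* Take $\alpha'$ from Fact B.1 applied to $\alpha/2$, and let $C$ be large. Let $\Lambda_0$ consist of the polynomials of degree at most $D$ with agreement at least $\alpha'/2$ with $y$. Lemma A.1 gives $|\Lambda_0|\le L:=4/\alpha'$. Let $Z$ be the set of points at which $y$ agrees with some member of $\Lambda_0$.

Form $y'$ by replacing the values of $y$ on $Z$ with independent uniform values. Fix a polynomial of degree at most $D$. The points outside $Z$ contribute less than $\alpha'/2$ to its agreement with $y'$. The points in $Z$ contribute at most $1/|\mathbb F|+\alpha'/4$, except with probability $\exp(-\alpha'^2|\mathbb F|^k/8)$.

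There are at most $|\mathbb F|^{(D+1)^k}$ such polynomials. By a union bound, some $y'$ has agreement less than $\alpha'$ with all of them. By Fact B.1, its expected best agreement on a line is less than $\alpha/2$.

Fix $\tau$ and $\theta\ne0$. Given $a'\ne0$, the map $\theta'\mapsto M(\tau,\theta,\theta')$ traces a uniformly random line, on which every label has degree at most $D$. Since $y=y'$ outside $Z$,
$$\mathbb E_M\max_{\text{labels }p}\Pr_\omega\big[p(\omega)=y(M(\omega)),\ M(\omega)\notin Z\big]\le\frac\alpha2+\frac1{|\mathbb F|}.$$

If $p\ne f\circ M$ for every $f\in\Lambda_0$, matches with $M(\omega)\in Z$ have probability at most $LDQ/(|\mathbb F|-1)$ by Schwartz–Zippel. Finally, the probability that $f\circ M$ is a label for some $f\in\Lambda_0\setminus\mathcal P$ is at most $3LD/|\mathbb F|$. Take $\Lambda=\Lambda_0\cap\mathcal P$. The three bounds sum to at most $\alpha$ when $C$ is large. □

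### B.4. Composition

**Parameters.** Put $\alpha=\gamma/8$. Let $L_1,C_1$ come from Lemma B.5 with error $\alpha$, and put
$$\kappa=\alpha^2/L_1,\qquad J=\lceil L_1/\kappa\rceil.$$
Let $L_2,C_2$ come from Lemma B.5 with error $\alpha/(L_1J)$, and put
$$L=JL_2,\qquad R=\lceil2L^2/\alpha^2\rceil.$$
Let $D,Q,k$ be as in Lemma B.3. Let $\mathbb K$ be a prime field of constant size, chosen below, and let $\mathbb F$ be its smallest extension with $|\mathbb F|\ge(2DQ)^{C_2}$. For large $N$ we have $|\mathbb F|\le(\log N)^{4C_2+1}$ and $N^3\le|\mathbb F|^k\le N^{O(1)}$, and $D/|\mathbb F|\to0$.

Write $\mathrm{Tr}:\mathbb F\to\mathbb K$ for the trace. For $\sigma\ne\sigma'$ and uniform $\xi\in\mathbb F$,
$$\Pr[\mathrm{Tr}(\xi\sigma)=\mathrm{Tr}(\xi\sigma')]=1/|\mathbb K|.\tag{6}$$

**Outer level.** Lemma B.3 gives polynomials $f_w$ for $w\in W$. Index the outer surfaces with anchor $0$ by $\ell=(\text{seed},a,a')$. An *edge* is a pair $(\ell,\omega)$, and its endpoint is $x=M_\ell(\omega)$. A uniform edge has a uniform endpoint. Moreover, every function $\phi(\ell)$ with values in $[0,1]$ satisfies
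$$\mathrm{Var}_x\,\mathbb E[\phi(\ell)\mid x]\le1/|\mathbb F|.\tag{7}$$

To see this, let $\psi(x)=\mathbb E[\phi\mid x]-\mathbb E\phi$. Two points of a random surface are independent unless their parameters $(\theta,\theta')$ are proportional. For two random elements of $\Omega$, proportionality has probability $1/|\mathbb F|$. Hence
$$\mathbb E_\ell\big(\mathbb E_\omega\psi(M_\ell(\omega))\big)^2\le\mathbb E\psi^2/|\mathbb F|.$$
Cauchy–Schwarz now gives $\mathbb E\psi^2=\mathbb E[\phi(\ell)\psi(x)]\le(\mathbb E\psi^2/|\mathbb F|)^{1/2}$, which is (7).

**Inner level.** For each $\ell$, take a circuit that accepts exactly one binary description of each label $p$ of $\ell$, and nothing else. Let it also compute all values $\mathrm{Tr}(\xi p(\omega))$ for $\xi\in\mathbb F$ and $\omega\in\Omega$. Convert it into a system over $\mathbb K$ that has these values among its unknowns.

This system has size $|\mathbb F|^{O(1)}$, with an absolute exponent. For large $N$ the size is at most $b^{t'}$, where $b=\lceil\sqrt{\log N}\rceil$ and $t'$ depends only on $C_2$. Lemma B.4 gives a checkable set $\{g_{\ell,p}\}_p$ of polynomials on $\mathbb K^{k'}$, with $k'=O(\log N)$, degree at most $D'=3t'$, and $Q'=O(t')$ queries.

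None of $L_1,L,R,t'$ depends on $\mathbb K$. We now fix $|\mathbb K|$ large in terms of these constants, $C_1$ and $\gamma$.

**Body and views.** The *body* of $w$ is the word
$$\bar c_w(\ell,z)=g_{\ell,\,f_w\circ M_\ell}(z),\qquad z\in\mathbb K^{k'}.$$
A random *view* is generated as follows.

1. Choose $x\in\mathbb F^k$ and $\xi\in\mathbb F$ uniformly and independently.
2. Choose $R$ independent uniform edges $(\ell_i,\omega_i)$ with endpoint $x$.
3. For each $i$, independently choose a surface $M'_i$ for the set $\{g_{\ell_i,p}\}_p$. Anchor it at the fixed point where $g_{\ell_i,p}$ takes the value $\mathrm{Tr}(\xi p(\omega_i))$.

A *view label* is a tuple $(\pi_1,\dots,\pi_R)$ of labels of these inner surfaces, all with the same claim. A *slot* is a pair $(i,\omega')$ with $\omega'\in\mathbb K\times(\mathbb K\setminus\{0\})\times\mathbb K$. The slot refers to the body position $(\ell_i,M'_i(\omega'))$, where the view label predicts the value $\pi_i(\omega')$.

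There are polynomially many views, all equally likely, and a constant number of view labels per view. Each $w\in W$ has the canonical view label $\pi_i=g_{\ell_i,\,f_w\circ M_{\ell_i}}\circ M'_i$. Its common claim is $\mathrm{Tr}(\xi f_w(x))$, and it predicts $\bar c_w$ in every slot.

**Lemma B.6.** *For every word $y$ over $\mathbb K$ indexed by body positions,*
$$\mathbb E_{\rm view}\ \max_{\text{view labels}}\ \Pr_{\rm slot}[\text{the prediction equals }y]\ \le\ \max_{w\in W}\mathrm{agr}(y,\bar c_w)+6\alpha.$$

*Proof.* Apply Lemma B.5 to each $y(\ell,\cdot)$. This gives a set $\Lambda_\ell$ of at most $L_1$ outer labels, namely those $p$ for which $g_{\ell,p}$ is listed.

Say that an edge $(\ell,\omega)$ *proposes* the values $p(\omega)$ for $p\in\Lambda_\ell$. Call $\sigma\in\mathbb F$ *popular at $x$* if at least a fraction $\kappa$ of the edges at $x$ propose it. At most $J$ values are popular at each point. Choose $y_1,\dots,y_J:\mathbb F^k\to\mathbb F$ so that every value popular at $x$ equals some $y_j(x)$.

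Apply Lemma B.5 at the outer level to each $y_j$, with error $\alpha/(L_1J)$. The union of the lists corresponds to a set $W_0\subseteq W$ with $|W_0|\le L$. All these lists depend only on $y$.

Fix an optimal view label for each view. If $\pi_i=g_{\ell_i,p}\circ M'_i$ for some $p\in\Lambda_{\ell_i}$, choose one such $p$ and call it $p_i$. The common claim then equals $\mathrm{Tr}(\xi p_i(\omega_i))$. We divide the indices $i$ into four types and bound the expected fraction of correct slots that each type contributes.

*Type 1: $p_i$ does not exist.* Conditionally on $\ell_i$ and its anchor, $M'_i$ is a random surface. By Lemma B.5, these indices contribute at most $\alpha$.

*Type 2: $p_i(\omega_i)$ is not popular at $x$.* Say that distinct indices $i,i'$ *collide* if edge $i$ proposes an unpopular value $\sigma$ and edge $i'$ proposes a value $\sigma'$ with $\mathrm{Tr}(\xi\sigma)=\mathrm{Tr}(\xi\sigma')$. This event does not depend on the view label.

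The edges are independent given $x$, so a collision with $\sigma=\sigma'$ has probability at most $L_1\kappa$. By (6), a collision with $\sigma\ne\sigma'$ has probability at most $L_1^2/|\mathbb K|$. Any two indices of type 2 collide, because their claims agree. The fraction $\zeta$ of such indices therefore satisfies
$$\mathbb E\zeta^2\le\frac1R+L_1\kappa+\frac{L_1^2}{|\mathbb K|}\le3\alpha^2.$$
They contribute at most $2\alpha$.

*Type 3: $p_i(\omega_i)$ is popular, but $p_i\ne f_w\circ M_{\ell_i}$ for all $w\in W_0$.* Here $p_i(\omega_i)=y_j(M_{\ell_i}(\omega_i))$ for some $j$, and the edge $(\ell_i,\omega_i)$ is uniform. Sum the outer guarantee of Lemma B.5 over the $J$ choices of $j$ and the at most $L_1$ labels in $\Lambda_{\ell_i}$. These indices contribute at most $\alpha$.

*Type 4: all remaining indices.* For each of them, $p_i=f_w\circ M_{\ell_i}$ for some $w\in W_0$. Thus $\pi_i$ predicts $\bar c_w$, and the common claim is $\mathrm{Tr}(\xi f_w(x))$. These trace values are distinct for distinct $w\in W_0$, except with probability
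$$L^2\big(D/|\mathbb F|+1/|\mathbb K|\big)\le\alpha.$$
Outside that event, the claim determines $w$, so all indices of type 4 use the same witness. They then contribute at most $\max_{w\in W_0}A_w$, where $A_w$ is the fraction of all slots at which $y$ and $\bar c_w$ agree. (If $W_0$ is empty, they contribute nothing.)

Let $\phi_w(\ell)$ be the agreement of $y(\ell,\cdot)$ with $\bar c_w(\ell,\cdot)$. Given $(x,\xi)$, the variable $A_w$ is an average of $R$ independent variables in $[0,1]$, each with mean $\mathbb E[\phi_w\mid x]$. By (7),
$$\mathbb EA_w=\mathrm{agr}(y,\bar c_w),\qquad\mathrm{Var}\,A_w\le\frac1R+\frac1{|\mathbb F|}\le\frac{\alpha^2}{L^2}.$$
Summing absolute deviations over $W_0$ gives
$$\mathbb E\max_{w\in W_0}A_w\le\max_{w\in W}\mathrm{agr}(y,\bar c_w)+\alpha.$$
The error terms of the four types total $6\alpha$. □

### B.5. Proof of Theorem 3.3

The row $c_w$ has one column for each view, holding the canonical view label, followed by $T$ copies of $\bar c_w$. Choose $T$ minimal so that the view columns form at most a fraction $\alpha$ of all columns. Choose $q$ large enough to represent both $\mathbb K$ and the view labels. Then $q$ depends only on $\gamma$, and $d=N^{O_\gamma(1)}$.

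There is one check for each view, slot and copy. It reads the view column and the slot's position in that copy. It accepts if the first symbol is a view label that predicts the second.

*Property 1.* Canonical view labels predict the body in every slot.

*Property 2.* For $w\ne w'$, we have $f_w\circ M_\ell=f_{w'}\circ M_\ell$ for at most a fraction $D/|\mathbb F|$ of the surfaces. For every other $\ell$, the two inner polynomials differ. The rows therefore have agreement at most $\alpha+D/|\mathbb F|+D'/|\mathbb K|\le\gamma$.

*Property 3.* Given $s$, form a random body word $y$. Independently at each position, take the symbol of $s$ in a uniformly random copy. If that symbol does not represent an element of $\mathbb K$, replace it by a uniform element. By Lemma B.6,
$$1-\mathrm{rej}(s)\le\mathbb E\max_{w\in W}\mathrm{agr}(y,\bar c_w)+6\alpha.$$
For each $w$,
$$\mathbb E\,\mathrm{agr}(y,\bar c_w)\le\mathrm{agr}(s,c_w)+\alpha+1/|\mathbb K|.$$
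The body has at least $N^3$ positions and $|W|\le2^N$. By (1), exchanging the maximum and the expectation costs at most $1/N$. Since $1/|\mathbb K|+1/N\le\alpha$, we obtain
$$1-\mathrm{rej}(s)\le\max_{w\in W}\mathrm{agr}(s,c_w)+8\alpha,$$
which is property 3.

*Property 4.* Run the following procedure on every copy $y$ of the body in $s$, replacing symbols outside $\mathbb K$ by $0$.

1. For each $\ell$, use Fact B.2 to list the polynomials of degree at most $D'$ with agreement at least $\gamma/4$ with $y(\ell,\cdot)$. There are at most $8/\gamma$ by Lemma A.1.
2. Read an outer label $p$ from each listed polynomial, discarding malformed descriptions. Let each edge $(\ell,\omega)$ propose the resulting values $p(\omega)$.
3. At each $x$, keep the values proposed by at least a fraction $\gamma/8$ of its edges. Arrange these values into at most $64/\gamma^2$ functions on $\mathbb F^k$, filling gaps arbitrarily.
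4. Apply Fact B.2 to each function, with degree $D$ and agreement $\gamma^3/512$. Read an input from each listed polynomial, and output it if the circuit accepts.

Suppose $\mathrm{agr}(s,c_w)\ge\gamma$. Then some copy $y$ has agreement at least $\gamma/2$ with $\bar c_w$. For this copy, step 2 recovers $f_w\circ M_\ell$ for at least a fraction $\gamma/4$ of the surfaces. Step 3 therefore keeps $f_w(x)$ at a fraction at least $\gamma/8$ of the points. One of its functions has agreement at least $\gamma^3/512$ with $f_w$, so step 4 outputs $w$.

The procedure takes polynomial time. After amplification, all calls to Fact B.2 succeed together with probability at least $1/2$. □
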